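# A SHORT PROOF OF A CORRECTED RATE RESULT FOR OPTIMIZATION WITH CONDITIONAL VALUE-AT-RISK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghosh (2008) states explicit $O(n^{-1/2})$ confidence bounds on the optimal value of a portfolio problem whose conditional value-at-risk constraint is estimated from $n$ samples. We give a short proof, with the same constant, of a corrected statement. Suppose that the zero allocation is feasible. Given the simultaneous error bound used in the original argument, both inequalities follow by rescaling two points. Without that premise, we prove the lower bound for every positively homogeneous estimator with a pointwise central limit theorem. We prove the upper bound when that estimator is one of the two standard ones and the optimum is unique. Counterexamples show that none of the three added restrictions can simply be dropped, so the statement as printed is false.

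## 1 INTRODUCTION

An investor who limits the tail risk of a portfolio can seldom compute that risk exactly. The limit is imposed on a simulated estimate, and one then wants to know how far sampling error moves the attainable revenue.

Let the random vector $\xi\in\mathbb R^d$ record the changes in value of $d$ assets, and let $C(x)$ be the conditional value-at-risk (CVaR), at level $\beta\in(0,1)$, of the loss $-x^t\xi$. The problem is

$$v=\max\{c^tx \mid x\in K,\ C(x)\le b\},\qquad K=X\cap X^0, \tag{1}$$

where $X$ is a convex polytope and $X^0=\{x\in\mathbb R^d_+\mid\sum_kx_k\le1\}$.

Ghosh (2008, Theorem 1) bounds the relative error in $v$ by means of the largest coefficient of variation of the CVaR estimator. His argument compares the radii of the true and sampled feasible sets in every direction, deduces two set inclusions, and transfers them to the optimal values. It treats a confidence interval valid in each fixed direction as valid in all directions at once. Its last step also needs $0\in X$.

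Rigorous results in this area use heavier tools. Wang and Ahmed (2008) apply large deviations, and Oliveira and Thompson (2023) obtain finite-sample bounds by localization. Shapiro (1991) finds limit laws for optimal values through a functional central limit theorem and an extended delta method; see also Shapiro, Dentcheva, and Ruszczyński (2009, Theorem 5.11). Closest to our setting, Lelong, Maume-Deschamps, and Thevenot (2024) apply that theory to CVaR constraints and express the limit through Lagrange multipliers.

Our proof keeps Ghosh's idea of exploiting homogeneity, but applies it to just two points. Shrinking toward a strictly feasible point, here the origin, is a classical device (Robinson 1975). A second lemma supplies the probabilistic step missing from the original argument. Its conclusion is an instance of Shapiro's expansion of the optimal value, but we prove it directly from one tangent plane. The idea of using first-order information at a single optimum appears in Guigues, Juditsky, and Nemirovski (2017), and related convexity arguments appear in Hjort and Pollard (1993). We also exchange objective and constraint, as in Krokhmal, Palmquist, and Uryasev (2002). No multipliers or limit theorems in function spaces are needed. The probabilistic inputs are the assumed central limit theorem at one point, the strong law, and Chebyshev's inequality.

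Section 2 sets out the assumptions. Section 3 gives the theorem, its proof, and the examples that force the corrections. Section 4 mentions two further questions.

## 2 THE OPTIMIZATION PROBLEM

Write $|\cdot|$ for the Euclidean norm and $\Theta=\{\theta\in\mathbb R^d_+\mid\sum_k\theta_k=1\}$.

**Assumption 1** *We have $E|\xi|^2<\infty$ and $b>0$. For each $\theta\in\Theta$, the loss $-\theta^t\xi$ has a continuous distribution function and $C(\theta)>0$.*

For $z=(x,\alpha)\in\mathbb R^{d+1}$, let

$$f(z,\xi)=\alpha+\frac{(-x^t\xi-\alpha)^+}{1-\beta}=\max\Big\{\alpha,\ -\frac{x^t\xi+\beta\alpha}{1-\beta}\Big\},\qquad F(z)=Ef(z,\xi). \tag{2}$$

We use the formula of Rockafellar and Uryasev (2002, Theorem 10), valid for any integrable loss:

$$C(x)=\min_\alpha F(x,\alpha), \tag{3}$$

and the minimizers are the $\beta$-quantiles of the loss. For nonzero $x\ge0$ these form the compact interval $Q(x)=\{\alpha\mid P(-x^t\xi\le\alpha)=\beta\}$. By (3), $C$ is convex, continuous and positively homogeneous.

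Let $\hat C_n$ be an estimator of $C$ built from i.i.d. copies $\xi^{(1)},\dots,\xi^{(n)}$ of $\xi$. The sampled problem has value

$$v_n=\sup\{c^tx\mid x\in K,\ \hat C_n(x)\le b\}, \tag{4}$$

which we take to be measurable.

**Assumption 2** *For $x\in\mathbb R^d_+$ and $s\ge0$, we have $\hat C_n(sx)=s\hat C_n(x)$ and*

$$\sqrt n\,\big(\hat C_n(x)-C(x)\big)\Rightarrow\sigma(x)N(0,1). \tag{5}$$

*The constant $M=\sup_{\theta\in\Theta}\sigma^2(\theta)/C^2(\theta)$ is positive and finite.*

This is Ghosh's setting, with the nondegeneracy conditions $b>0$ and $M>0$ made explicit. He assumes $C>0$ only at the vertices of $\Theta$ and extends this by concavity, although $C$ is convex. Assuming it throughout $\Theta$ loses nothing, since otherwise $C$ would vanish somewhere on $\Theta$ and $M$ would be undefined.

He discusses two estimators, which we call *standard*. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered losses $-x^t\xi^{(i)}$, let $m=\lceil n\beta\rceil$, and let $F_n(z)=\frac1n\sum_if(z,\xi^{(i)})$. The canonical and the Rockafellar–Uryasev estimators are, respectively,

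$$\frac1{n-m}\sum_{i\ge m}Y_{(i)}\qquad\text{and}\qquad\min_\alpha F_n(x,\alpha)=\frac{(m-n\beta)Y_{(m)}+\sum_{i>m}Y_{(i)}}{n(1-\beta)}. \tag{6}$$

The absolute differences of their weights sum to $O(1/n)$. So, uniformly on $X^0$, the estimators differ by at most

$$O(1/n)\max_i|\xi^{(i)}|=o_P(n^{-1/2}), \tag{7}$$

where we used $nP(|\xi|>\eta\sqrt n)\to0$ for every $\eta>0$.

## 3 OPTIMALITY GAP

Let $x^*$ solve (1), and let $\phi$ be the standard normal distribution function. As with ordinary large-sample intervals, an inequality holds *with asymptotic confidence $p$* if the limit inferior of its probability is at least $p$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $0\in X$. Fix $p\in(1/2,1)$, put $\epsilon_n=\sqrt{M/n}\,\phi^{-1}(p)$, and take $n$ large enough that $\epsilon_n<1$. Consider the inequalities*

$$\begin{aligned}a)\quad&v_n\le v\,(1-\epsilon_n)^{-1}=v\Big\{1+\sqrt{\tfrac Mn}\,\phi^{-1}(p)+O(\tfrac1n)\Big\},\\ b)\quad&v_n\ge v\,(1+\epsilon_n)^{-1}=v\Big\{1+\sqrt{\tfrac Mn}\,\phi^{-1}(p)\Big\}^{-1}.\end{aligned}$$

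*(i) For any estimator, both a) and b) hold on every sample for which*

$$|\hat C_n(\theta)-C(\theta)|\le\epsilon_nC(\theta)\quad\text{for all }\theta\in\Theta. \tag{8}$$

*(ii) For any estimator, b) holds with asymptotic confidence $p$.*

*(iii) For a standard estimator, $v_n=v+O_P(n^{-1/2})$. If in addition $x^*$ is unique, then a) holds with asymptotic confidence $p$.*

The original argument takes (8) to have probability $p$. Part (i) recovers its whole conclusion from that premise, given $0\in X$. Parts (ii) and (iii) do not use the premise.

We need two lemmas. The first replaces all the geometry of the original proof.

**Lemma 1** *Let $0\in X$ and $0<\epsilon<1$. If $\hat C_n(x^*)\le(1+\epsilon)b$, then $v_n\ge v/(1+\epsilon)$. If $v_n>v/(1-\epsilon)$, then some $y\in K$ has $c^ty>v$ and $\hat C_n(y)\le(1-\epsilon)b$.*

**Proof:** Since $K$ is convex and contains $0$, it is closed under multiplication by numbers in $[0,1]$. In the first case, $x^*/(1+\epsilon)$ is feasible for (4). In the second, choose $x$ feasible for (4) with $c^tx>v/(1-\epsilon)$, and take $y=(1-\epsilon)x$. □

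The second lemma is needed only for (iii). It says that a true minimizer of risk nearly minimizes the estimated risk.

**Lemma 2** *Let $\hat C_n$ be standard, and let $x^*\ne0$ minimize $C$ over a compact convex set $S\subseteq X^0$. Then*

$$D_n=\hat C_n(x^*)-\min_S\hat C_n$$

*is $O_P(n^{-1/2})$. It is $o_P(n^{-1/2})$ if $x^*$ is the only minimizer.*

**Proof:** By (7) we may take $\hat C_n(x)=\min_\alpha F_n(x,\alpha)$. By (3), every point of $Z=\{x^*\}\times Q(x^*)$ minimizes $F$ over $S\times\mathbb R$.

The loss at $x^*$ falls in the interval $Q(x^*)$ with probability zero. So, almost surely, one of the two linear forms in (2) is strictly the larger on all of $Z$. Write that form as $h(\xi)^tz$, and put $g=Eh(\xi)$ and $g_n=\frac1n\sum_ih(\xi^{(i)})$. Then $F_n(z)\ge g_n^tz$ for all $z$, with equality on $Z$. By dominated convergence, $g$ is the gradient of $F$ at each $u\in Z$. Minimality therefore gives $g^t(u-z)\le0$ for $u\in Z$ and $z\in S\times\mathbb R$.

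Let $z_n$ be the minimizer of $F_n$ over $S\times\mathbb R$ of least norm, and let $u_n$ be the point of $Z$ nearest to it. Then

$$0\le D_n\le F_n(u_n)-F_n(z_n)\le g_n^t(u_n-z_n)\le|g_n-g|\,|u_n-z_n|. \tag{9}$$

Chebyshev's inequality gives $|g_n-g|=O_P(n^{-1/2})$, so it remains to control $z_n$.

Put $L_n=\frac1n\sum_i|\xi^{(i)}|$, which converges almost surely. For $x\in S$, (2) gives

$$F_n(x,\alpha)\ge\max\Big\{\alpha,-\frac{L_n+\beta\alpha}{1-\beta}\Big\},\qquad F_n(x,0)\le\frac{L_n}{1-\beta}.$$

Hence the $z_n$ exist and are almost surely bounded, which proves the first claim.

Almost surely, the functions $F_n$ have bounded Lipschitz constants $(L_n+1)/(1-\beta)$ and converge to $F$ at all rational points. They thus converge uniformly on bounded sets, and every limit point of $(z_n)$ minimizes $F$ over $S\times\mathbb R$. If $x^*$ is the only minimizer of $C$ on $S$, all these limit points lie in $Z$. Then $|u_n-z_n|\to0$, and (9) proves the second claim. □

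**Proof of Theorem 1:** (i) By homogeneity, (8) gives $(1-\epsilon_n)C\le\hat C_n\le(1+\epsilon_n)C$ on $K$. Lemma 1 yields b) at once. If a) failed, it would yield $y\in K$ with $c^ty>v$ and $C(y)\le b$, contradicting (1).

(ii) Put $T_n=\sqrt n(\hat C_n(x^*)-C(x^*))$. Then $T_n\Rightarrow\sigma(x^*)N(0,1)$, and homogeneity gives $\sigma(x^*)\le\sqrt M\,C(x^*)\le\sqrt M\,b$. For $0<s<\sqrt n$, Lemma 1 and $C(x^*)\le b$ give

$$P\Big(v_n<\frac v{1+s/\sqrt n}\Big)\le P(T_n>bs). \tag{10}$$

At $s=\sqrt M\phi^{-1}(p)$, the right side has limit at most $1-p$.

(iii) If no $y\in K$ has $c^ty>v$, then $v_n\le v$ always. Since $v\ge0$, a) holds, and (10) with $s$ large gives the rate.

Otherwise such points $y$ are dense in the convex set $S=\{y\in K\mid c^ty\ge v\}$, and each has $C(y)>b$. Hence $C\ge b$ on $S$, with equality exactly at the solutions of (1). In particular $C(x^*)=b$, so $x^*\ne0$ and Lemma 2 applies. By Lemma 1,

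$$P\Big(v_n>\frac v{1-s/\sqrt n}\Big)\le P\Big(\min_S\hat C_n\le b-\frac{bs}{\sqrt n}\Big)=P\big(T_n-\sqrt nD_n\le-bs\big). \tag{11}$$

Both $T_n$ and $\sqrt nD_n$ are bounded in probability, so (10) and (11) with $s$ large give the rate. If $x^*$ is unique, then $\sqrt nD_n\to0$ in probability. At $s=\sqrt M\phi^{-1}(p)$, the right side of (11) then has limit at most $1-p$. □

The proof is complete. The remaining remarks concern its hypotheses.

**Remark 1** Uniqueness need not be assumed when $\xi$ has support $\mathbb R^d$, as a nondegenerate normal vector does. Only the second case in the proof of (iii) matters. Let $x,x'$ be optimal, with $a\in Q(x)$ and $a'\in Q(x')$. Then $F$ is constant on the segment from $(x,a)$ to $(x',a')$. By (2), $x^t\xi+a$ and $x'^t\xi+a'$ have opposite signs with probability zero. Full support makes these two affine functions positively proportional, and $C(x)=C(x')=b$ gives $x=x'$. Lelong, Maume-Deschamps, and Thevenot (2024) also approach uniqueness through the active constraint.

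**Remark 2** If $Q(x)=\{a\}$, then (7) and (9) with $S=\{x\}$ give $\hat C_n(x)=F_n(x,a)+o_P(n^{-1/2})$ for both standard estimators. They therefore satisfy (5) with $\sigma^2(x)=\operatorname{Var}f((x,a),\xi)$, as is known (Trindade et al. 2007).

**Remark 3** None of the three added restrictions can simply be dropped. The following examples satisfy Assumptions 1 and 2, by Remark 2, and have $E\xi_k>0$ as in Ghosh (2008). The failures persist whatever $O(1/n)$ term is used in a).

*An arbitrary estimator.* Let $\xi_1,\xi_2$ be independent $N(\mu,1)$ variables, with $\mu>0$ small enough that $C>0$ on $\Theta$. Take $X=X^0$, $c=(1,1)$ and $b=C(1/4,1/4)$. The unique optimum is $(1/4,1/4)$, so $v=1/2$. Alter a standard estimator to return $0$ whenever two sampled losses coincide. This preserves homogeneity, and at each fixed $x$ it changes the estimate with probability zero. With probability tending to one, however, some $\xi^{(i)}-\xi^{(j)}$ has coordinates of opposite signs and so is orthogonal to some $\theta\in\Theta$. Then $\hat C_n(\theta)=0$ and $v_n=1=2v$, so a) fails.

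*Several optimal solutions.* Let $\beta=3/4$ and $\xi_k=-UW_k$, where $U$ is uniform on $(-3,1)$, each $W_k$ is uniform on $(0,2)$, and all are independent. For nonzero $x\ge0$,

$$Q(x)=\{0\},\qquad f((x,0),\xi)=4U^+x^tW,\qquad C(x)=\tfrac12\sum_kx_k.$$

The variables $4U^+W_k$ have variance $55/36$ and covariance $39/36$, so $M$ is attained at every unit vector $e_k$. Take a standard estimator, $X=X^0$, $c=(1,\dots,1)$ and $b=1/4$. With probability tending to one, all the points $be_k/\hat C_n(e_k)$ are feasible for (4), and then $v_n/v\ge\max_kC(e_k)/\hat C_n(e_k)$. By Remark 2,

$$\limsup_nP\big(\text{a) holds}\big)\le P\Big(\max_{k\le d}N_k\le\phi^{-1}(p)\Big),$$

where the $N_k$ are jointly normal with mean $0$, variance $1$ and common correlation $39/55$. The right side is below $p$ for $d\ge2$ and tends to $0$ as $d\to\infty$.

*An infeasible origin.* Let $\xi_1=\xi_2$ be $N(\mu,1)$ with $\mu>0$ small, and use a standard estimator. Then $C(x)=\gamma(x_1+x_2)$ and $\hat C_n(x)=\gamma_n(x_1+x_2)$, where $\gamma>0$ and $\sqrt{n/M}(\gamma/\gamma_n-1)\Rightarrow N(0,1)$. Take $c=(0,1)$, $b=3\gamma/4$ and $X=\{1/2\}\times[0,1/2]$. The optimum is unique, and $v_n/v-1=3(\gamma/\gamma_n-1)$ with probability tending to one. Each of a) and b) thus has limiting probability $\phi(\phi^{-1}(p)/3)<p$.

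**Remark 4** The constant is sharp. With $X=X^0$ in the last example, $v_n/v=\gamma/\gamma_n$ with probability tending to one. Each of a) and b) then has limiting probability exactly $p$, and the pair has limiting probability $2p-1$. Under the hypotheses of (iii) with $x^*$ unique, joint confidence $p$ is obtained by using $\phi^{-1}((1+p)/2)$ in place of $\phi^{-1}(p)$.

## 4 FUTURE DIRECTIONS

Parts (ii) and (iii) use $M$ only through $\sigma(x^*)\le\sqrt M\,b$. This suggests aiming variance reduction at the optimal portfolio alone, and it raises the question of how to do so while that portfolio is still being learned. Also, beyond Assumption 2, the estimator enters (iii) only through the conclusion of Lemma 2. It would be useful to know which adaptive importance sampling estimators share that property.
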